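# A characterization of the extreme vector packing dual feasible functions built from a linear form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composing a maximal dual feasible function $g:[0,1]\to[0,1]$ with a weighted mean of the coordinates gives a maximal dual feasible function for vector packing. The composition was known to be extreme when $g$ is an extreme staircase function without isolated points in its graph. This paper characterizes its extremality for every $g$, without any regularity assumption. If at least two weights are positive, the composition is extreme exactly when $g$ is extreme, differs from the identity and has no *detached set*. Such a set is a finite union of intervals on which $g(t)=t$, separated from the other arguments by jumps and by slack in the superadditivity. In particular, every continuous extreme $g$ other than the identity gives an extreme composition. For extreme $g$ other than the identity, the dimension of the space of perturbations of the composition is also determined. The corresponding characterization is proved for the domain $\mathbb{R}^m$, where the condition on detached sets disappears.

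**Keywords:** Dual feasible functions; extremality; vector packing; superadditivity; general domains

## 1. Introduction

Dual feasible functions turn item sizes into lower bounds for packing problems, see [Fekete, Schepers 2001], [Clautiaux, Alves, de Carvalho 2010] and the monograph [Alves, Clautiaux, de Carvalho, Rietz 2016]. Let $\mathbf{o}$ be the zero vector and $\mathbf{w}$ the all-ones vector of $\mathbb{R}^m$. Vectors are compared componentwise.

**Definition 1.** *Let $F:[0,1]^m\to[0,1]$ or $F:\mathbb{R}^m\to\mathbb{R}$, with $m\ge1$. The function $F$ is a* dual feasible function (DFF), *if every finite family $(\mathbf{x}_i)$ in its domain satisfies*
$$\sum_i\mathbf{x}_i\le\mathbf{w}\ \Longrightarrow\ \sum_iF(\mathbf{x}_i)\le1 .$$
*It is* maximal (MDFF), *if no other DFF dominates it pointwise. A* perturbation *of a MDFF $F$ is a function $p$ such that $F+p$ and $F-p$ are DFFs. The MDFF $F$ is* extreme, *if its only perturbation is $p\equiv0$.*

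The DFFs form a convex set. Hence the perturbations of $F$ form a convex set which is symmetric about zero. Moreover, $F\pm p$ are maximal, since enlarging one of them would enlarge their mean. The bound obtained from $F$ is the mean of the bounds obtained from $F\pm p$, and this is why extreme functions are preferred.

The MDFFs on $[0,1]^m$ are called *vector packing* MDFFs (VP-MDFFs). They are described by the next theorem, which is due to [Carlier, Néron 2007] for $m=1$ and to [Alves, de Carvalho, Clautiaux, Rietz 2014] in general.

**Theorem 1.** *The VP-MDFFs are the functions $F:[0,1]^m\to[0,1]$ which are non-decreasing, superadditive ($F(\mathbf{x}+\mathbf{y})\ge F(\mathbf{x})+F(\mathbf{y})$ for $\mathbf{x}+\mathbf{y}\le\mathbf{w}$) and symmetric ($F(\mathbf{x})+F(\mathbf{w}-\mathbf{x})=1$).*

Throughout the paper, $g$ is a one-dimensional MDFF, $\mathbf{u}\in\mathbb{R}^m_+$ satisfies $\mathbf{u}^\top\mathbf{w}=1$, and
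$$f(\mathbf{x}):=g(\mathbf{u}^\top\mathbf{x}).\tag{1}$$
The number of positive coordinates of $\mathbf{u}$ is denoted by $k$. Unless stated otherwise, $k\ge2$.

If $g$ has the domain $[0,1]$, then $f$ is a VP-MDFF by Theorem 1. Its extremality was studied in Proposition 3 of [Rietz, Alves, de Carvalho, Clautiaux 2013], which shows the following.

- If $f$ is extreme, then so is $g$.
- The converse holds if $g$ is a staircase function without isolated points in its graph.
- The converse fails for a particular staircase function with an isolated point.

To my knowledge, this is the best previous result on the question. The extremality test, the two-slope theorem and the approximation theorem of [Köppe, Wang 2017] and [Köppe, Wang 2018] concern $m=1$. For the infinite group problem, which is a different model, [Dey, Richard 2008] used a related construction to obtain continuous piecewise linear facets in two dimensions from one-dimensional ones.

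Two conditions are necessary for the extremality of $f$, on either domain. First, $g$ must be extreme, because a perturbation $h\not\equiv0$ of $g$ gives the perturbation $h(\mathbf{u}^\top\mathbf{x})$ of $f$. Second, $g$ must differ from the identity $\mathrm{id}$. Indeed, the space
$$V:=\{\mathbf{v}\in\mathbb{R}^m:\ \mathbf{v}^\top\mathbf{w}=0,\ \ v_j=0\text{ whenever }u_j=0\}$$
has dimension $k-1\ge1$, and $(\mathbf{u}\pm\mathbf{v})^\top\mathbf{x}$ are DFFs for all small $\mathbf{v}\in V$.

Section 2 shows that these two conditions are sufficient on $\mathbb{R}^m$. The main result is Theorem 2 in Section 3, which identifies the single further obstruction on $[0,1]^m$. Section 4 describes the perturbations caused by this obstruction.

The study of perturbations through tight additivity relations and Cauchy's equation is standard, see [Rietz, Alves, de Carvalho 2012], [Basu, Hildebrand, Köppe 2015] and [Köppe, Wang 2017]. Since $g$ is arbitrary here, its tight relations are not known in advance. The main proof therefore measures the oscillation of a perturbation of $f$ on the hyperplanes $\mathbf{u}^\top\mathbf{x}=t$, and it builds perturbations of $g$ from this oscillation.

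## 2. The domain $\mathbb{R}^m$

The first lemma is known for $m=1$, see Theorem 1 of [Rietz, Alves, de Carvalho, Clautiaux 2013]. It will be used for Lemma 2 and Proposition 1.

**Lemma 1.** *Every MDFF $F:\mathbb{R}^m\to\mathbb{R}$ is superadditive and non-decreasing, and $F(\mathbf{o})=0$.*

*Proof.* Let $\hat F(\mathbf{x})$ be the supremum of $\sum_iF(\mathbf{x}_i)$ over all finite, possibly empty, families with $\sum_i\mathbf{x}_i\le\mathbf{x}$. Then $F(\mathbf{x})\le\hat F(\mathbf{x})\le1-F(\mathbf{w}-\mathbf{x})$, so $\hat F$ is finite. It is non-decreasing and superadditive, with $\hat F(\mathbf{o})\ge0$ and $\hat F(\mathbf{w})\le1$. Hence $\hat F$ is a DFF with $\hat F(\mathbf{o})=0$, and maximality gives $F=\hat F$. □

The next lemma is needed for both domains. Its idea, splitting off a multiple of the identity, appears in Lemma E.1 of [Köppe, Wang 2017] and in Theorem 5 and Lemma 2 of [Köppe, Wang 2018].

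**Lemma 2.** *If $g\ne\mathrm{id}$ is an extreme MDFF on $[0,1]$ or on $\mathbb{R}$, then $\lim_{s\downarrow0}g(s)/s=0$.*

*Proof.* Let $\sigma:=\inf_{t>0}g(t)/t\in[0,1]$. For $0<s\le t$ one has $\lfloor t/s\rfloor g(s)\le g(t)$, so $\limsup_{s\downarrow0}g(s)/s\le g(t)/t$. Thus the limit exists and equals $\sigma$.

The convex combination $(1-\sigma)g+\sigma\,\mathrm{id}$ is a DFF. So is $(1+\sigma)g-\sigma\,\mathrm{id}$, because it is superadditive, non-negative for non-negative arguments, and at most $1$ at the point $1$. Hence $\sigma(g-\mathrm{id})$ is a perturbation of $g$, and $\sigma=0$. □

**Proposition 1.** *Let $g:\mathbb{R}\to\mathbb{R}$ be a MDFF and $k\ge2$. Then (1) defines a MDFF $f$ on $\mathbb{R}^m$. It is extreme if and only if $g$ is extreme and $g\neq\mathrm{id}$.*

*Proof.* Clearly $f$ is a DFF. Let $F\ge f$ be a DFF, fix $\mathbf{x}$, and put $t:=\mathbf{u}^\top\mathbf{x}$. Suppose that $nt+\sum_it_i\le1$, where $n\ge0$ is an integer. Apply $F$ to $n$ copies of $\mathbf{x}$, to $n$ copies of $t\mathbf{w}-\mathbf{x}$, and to the vectors $t_i\mathbf{w}$. Since $F(t\mathbf{w}-\mathbf{x})\ge g(0)=0$, this gives $nF(\mathbf{x})+\sum_ig(t_i)\le1$. So $g$ remains a DFF when its value at $t$ is replaced by $F(\mathbf{x})$. Therefore $F(\mathbf{x})=g(t)$, and $f$ is maximal.

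The necessity of the two conditions was shown in Section 1. Let $g\ne\mathrm{id}$ be extreme and let $p$ be a perturbation of $f$. Then $t\mapsto p(t\mathbf{w})$ is a perturbation of $g$, so it vanishes. Let $F$ be either of the MDFFs $f\pm p$, let $\mathbf{u}^\top\mathbf{a}=0$, and choose $\mu>0$ with $\mathbf{a}\le\mu\mathbf{w}$. The monotonicity of $f\pm p$ yields $|p(\mathbf{a}/n)|\le g(\mu/n)$ for every integer $n\ge1$. By Lemmas 1 and 2,
$$F(\mathbf{a})\ge nF(\mathbf{a}/n)\ge-n\,g(\mu/n)\longrightarrow0\qquad(n\to\infty).$$
Hence $F(t\mathbf{w}+\mathbf{a})\ge F(t\mathbf{w})+F(\mathbf{a})\ge g(t)=f(t\mathbf{w}+\mathbf{a})$. Every vector has the form $t\mathbf{w}+\mathbf{a}$, so $f\pm p\ge f$ and $p\equiv0$. □

## 3. Extreme functions for vector packing problems

From now on, $g$ has the domain $[0,1]$ and $f$ has the domain $[0,1]^m$. The *level* of $\mathbf{x}$ is the number $\mathbf{u}^\top\mathbf{x}$, and $L_t$ is the convex set of the points of $[0,1]^m$ with level $t$. A *triple* always means $(r,s,t)\in[0,1]^3$ with $r+s+t=1$. Its *slack* is
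$$D(r,s,t):=1-g(r)-g(s)-g(t)=g(r+s)-g(r)-g(s)\ \ge0 .$$
The slack does not depend on the order of the entries, and $D(r,1-r,0)=0$. It is written $D$ when the triple is clear.

**Definition 2.** *An* island *of $g$ is a non-empty interval $I\subseteq(0,1)$, not necessarily closed and possibly a single point, such that $g(r)=r$ for all $r\in I$ and*
$$\inf\{|g(r)-g(s)|:\ r\in I,\ s\in[0,1]\setminus I\}>0 .$$
*A non-empty finite union $A$ of islands is* detached, *if there is a constant $c>0$ with*
$$D(r,s,t)\ge c\,s\quad\text{for all triples with } r\in A,\ s\notin A.\tag{2}$$

Above an island, the graph of $g$ lies on the diagonal and is cut off by a jump at each end.

**Theorem 2.** *Let $g:[0,1]\to[0,1]$ be any MDFF, and let $\mathbf{u}\in\mathbb{R}^m_+$ with $\mathbf{u}^\top\mathbf{w}=1$ have at least two positive coordinates. The VP-MDFF $f(\mathbf{x})=g(\mathbf{u}^\top\mathbf{x})$ is extreme if and only if*

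1. *$g$ is extreme,*
2. *$g$ is not the identity, and*
3. *$g$ has no detached set.*

The proof follows after five lemmas. The first one restates Theorem 1 for perturbations, and it will be applied to both $f$ and $g$.

**Lemma 3.** *Let $F$ be a MDFF on $[0,1]^m$, with $m\ge1$. A function $p$ is a perturbation of $F$ if and only if $|p|\le F$ and*
$$|p(\mathbf{x})+p(\mathbf{y})+p(\mathbf{z})|\le1-F(\mathbf{x})-F(\mathbf{y})-F(\mathbf{z})\tag{3}$$
*for all $\mathbf{x},\mathbf{y},\mathbf{z}\in[0,1]^m$ with sum $\mathbf{w}$. In that case, $p(\mathbf{w}-\mathbf{x})=-p(\mathbf{x})$ and*
$$|p(\mathbf{y})-p(\mathbf{x})|\le F(\mathbf{y})-F(\mathbf{x})\quad\text{for }\mathbf{x}\le\mathbf{y}.\tag{4}$$

*Proof.* The conditions are necessary, because $F\pm p$ are non-negative DFFs. Conversely, they imply $p(\mathbf{o})=0$, and (3) with $\mathbf{z}=\mathbf{o}$ shows that $F\pm p$ are symmetric. Then (3) says that $F\pm p$ are superadditive. Being non-negative, they are also non-decreasing, which is (4), and their values lie in $[0,1]$. Theorem 1 applies. □

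For $F=f$, the right-hand side of (3) is the slack of the three levels. The next lemma shows that condition 3 of Theorem 2 is necessary. For $A\subseteq(0,1)$ and $\mathbf{v}\in V$, put
$$p_{A,\mathbf{v}}(\mathbf{x}):=\begin{cases}\mathbf{v}^\top\mathbf{x},&\text{if }\mathbf{u}^\top\mathbf{x}\in A,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let $A$ be detached with the constant $c$, and let $\mathbf{v}\in V$.*

1. *If $|v_j|\le\min\{1,c/2\}\,u_j$ for all $j$, then $p_{A,\mathbf{v}}$ is a perturbation of $f$.*
2. *If $\mathbf{v}\ne\mathbf{o}$, then $p_{A,\mathbf{v}}$ is non-constant on $L_r$ for every $r\in A$.*

*Proof.* 1. On the cube, $|\mathbf{v}^\top\mathbf{x}|\le\min\{1,c/2\}\,\mathbf{u}^\top\mathbf{x}$. Since $g=\mathrm{id}$ on $A$, this gives $|p_{A,\mathbf{v}}|\le f$.

Let $\mathbf{x}+\mathbf{y}+\mathbf{z}=\mathbf{w}$. If none of the three levels is in $A$, the sum in (3) is zero. Otherwise, at most two of the vectors have a level outside $A$. Because of $\mathbf{v}^\top\mathbf{w}=0$, the sum in (3) is the negative of the sum of their scalar products with $\mathbf{v}$. By (2), a vector with level $s\notin A$ contributes at most $cs/2\le D/2$ in absolute value. Hence (3) holds.

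2. The vector $\mathbf{v}$ is not a multiple of $\mathbf{u}$, since $\mathbf{v}^\top\mathbf{w}=0\ne\mathbf{u}^\top\mathbf{w}$. So there is an arbitrarily small $\mathbf{a}$ with $\mathbf{u}^\top\mathbf{a}=0\ne\mathbf{v}^\top\mathbf{a}$. The values at $r\mathbf{w}$ and $r\mathbf{w}+\mathbf{a}$ differ. □

For the sufficiency, a detached set has to be extracted from an arbitrary non-zero perturbation. The following one-dimensional object provides the link.

**Definition 3.** *A function $q:[0,1]\to\mathbb{R}_+$ is a* profile *for $g$, if there are constants $\delta\in(0,1/2)$ and $K>0$ such that $q$ vanishes outside $(\delta,1-\delta)$, $q\le Kg$, and*
$$s\,\big(q(r)-q(s)\big)\le K\,D(r,s,t)\quad\text{for all triples.}\tag{5}$$
*Its* support *is $S:=\{r:q(r)>0\}$.*

Applying (5) to both orders of $r$ and $s$ gives
$$\min\{r,s\}\,|q(r)-q(s)|\le K\,D(r,s,t).\tag{6}$$

**Lemma 5.** *Suppose that $g(s)/s\to0$ for $s\downarrow0$. Let $p$ be a perturbation of $f$ which is not constant on $L_{r_0}$. Then there is a profile $q$ with $q(r_0)>0$, such that $q(r)=0$ whenever $p$ is constant on $L_r$.*

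*Proof.* For points $\mathbf{x},\mathbf{x}'$ with the same level, let
$$d(\mathbf{x},\mathbf{x}'):=\tfrac12\sum_ju_j|x_j-x'_j|=\mathbf{u}^\top(\mathbf{x}'-\mathbf{x})^+\le1,$$
where the positive part is taken componentwise. For $\eta>0$, define
$$\omega_\eta(r):=\sup\{|p(\mathbf{x})-p(\mathbf{x}')|:\ \mathbf{x},\mathbf{x}'\in L_r,\ d(\mathbf{x},\mathbf{x}')\le\eta\}.$$
Lemma 3 and the subdivision of segments in $L_r$ into equal parts give, for all $\eta,\eta'>0$,
$$\omega_\eta(r)\le2g(r),\qquad\omega_\eta(1-r)=\omega_\eta(r),\qquad\omega_{\eta'}(r)\le\lceil\eta'/\eta\rceil\,\omega_\eta(r).\tag{7}$$
The central estimate is
$$\omega_\eta(r)\le\omega_\eta(s)+2D(r,s,t)\quad\text{for all triples with }s\ge\eta.\tag{8}$$
To prove it, take $\mathbf{x},\mathbf{x}'\in L_r$ with $d(\mathbf{x},\mathbf{x}')\le\eta$. One has $(\mathbf{x}'-\mathbf{x})^+\le\mathbf{w}-\mathbf{x}$. The left vector has level at most $\eta\le s$, and the right vector has level $1-r\ge s$. Hence the segment between them contains a point $\mathbf{y}\in L_s$. Put $\mathbf{y}':=\mathbf{y}+\mathbf{x}-\mathbf{x}'$ and $\mathbf{z}:=\mathbf{w}-\mathbf{x}-\mathbf{y}$. These vectors are non-negative, and
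$$\mathbf{x}+\mathbf{y}+\mathbf{z}=\mathbf{x}'+\mathbf{y}'+\mathbf{z}=\mathbf{w}.$$
In particular, $\mathbf{y}'\in L_s$, $\mathbf{z}\in L_t$ and $d(\mathbf{y},\mathbf{y}')\le\eta$. Inequality (3) for the two decompositions of $\mathbf{w}$ yields $|p(\mathbf{x})-p(\mathbf{x}')|\le|p(\mathbf{y})-p(\mathbf{y}')|+2D$. This proves (8).

Let $b:=\omega_1(r_0)>0$. Choose an integer $N\ge3$ so large that, with $\delta:=1/N$, one has $g(s)\le bs/8$ on $[0,\delta]$. Define
$$q(r):=\max\{0,\ \omega_\delta(r)/\delta-b/2\},\qquad K:=2/\delta .$$
Then $q(r)=0$ if $p$ is constant on $L_r$. By (7), $q(r_0)\ge b/2$ and $q\le Kg$. For $r\le\delta$ one has $\omega_\delta(r)/\delta\le b/4$. So $q$ vanishes on $[0,\delta]$, and by (7) also on $[1-\delta,1]$.

It remains to check (5), which is trivial for $s=0$. For $s\ge\delta$, (8) gives $q(r)-q(s)\le2D/\delta=KD$. For $0<s<\delta$, use (7) and then (8) with $\eta=s$:
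$$\frac{\omega_\delta(r)}{\delta}\le\frac2s\,\omega_s(r)\le\frac{4g(s)+4D}{s}\le\frac b2+\frac{4D}{s}.$$
Hence $s\,q(r)\le4D\le KD$. □

The extremality of $g$ restricts its profiles strongly. Point 3 of the next lemma will be used for Lemma 7 and again for Theorem 3.

**Lemma 6.** *Let $g$ be extreme, and let $q$ be a profile with constants $\delta,K$ and support $S$.*

1. *$|q(r)-q(r')|\le(K/\delta)\,|g(r)-g(r')|$ for all $r,r'\in[0,1]$.*
2. *$g(r)=r$ for all $r\in S$.*
3. *If no triple has all its entries in $S$, then $S\subseteq\{1/2\}$.*

*Proof.* 1. Moving $r$ and $r'$ to the nearest points of $[\delta,1-\delta]$ preserves the left-hand side and does not increase the right-hand side. So let $\delta\le r\le r'\le1-\delta$. Inequality (6) for $(r',1-r',0)$ gives $q(r')=q(1-r')$. Now apply (6) to $(r,1-r',r'-r)$, whose slack is $g(r')-g(r)-g(r'-r)\le g(r')-g(r)$.

2. Let $e(t):=t-g(t)$ and $h:=q\,e$. For $t>0$ one has $0\le g(t)\le1/\lfloor1/t\rfloor\le2t$. Hence $|e(t)|\le t$ on $[0,1]$, and $|h|\le Kg$. Every triple satisfies $e(r)+e(s)+e(t)=D$. Order its entries so that $q(r)\ge q(s)$ and $q(r)\ge q(t)$. Then
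$$h(r)+h(s)+h(t)=q(r)\,D-\big(q(r)-q(s)\big)e(s)-\big(q(r)-q(t)\big)e(t).$$
By $q\le K$ and (5), each term on the right is at most $KD$ in absolute value. So $h/(3K)$ is a perturbation of $g$ by Lemma 3, and $h\equiv0$.

3. Now let $h(t):=q(t)(2t-1)$, so that again $|h|\le Kg$. If a triple has no entry in $S$, then $h$ vanishes at all its entries.

Consider a triple with $r\in S$. Its other entries can be named so that $t\notin S$ and $s\ge\delta/2$. Indeed, if one of them lies in $S$, call it $s$. If neither does, let $s$ be the larger one, so that $s\ge(1-r)/2\ge\delta/2$. Then
$$h(r)+h(s)+h(t)=-2t\,q(r)+\big(q(s)-q(r)\big)(2s-1).$$
Here $t\,q(r)\le KD$ by (5), and $|q(s)-q(r)|\le2KD/\delta$ by (6). So $h/(2K+2K/\delta)$ is a perturbation of $g$. Therefore $h\equiv0$, which means $S\subseteq\{1/2\}$. □

The last lemma obtains a detached set by finding a gap in the range of a profile.

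**Lemma 7.** *Let $g$ be extreme, and let $q$ be a profile with support $S$. For every $r_0\in S$ there is a detached set $A$ with $r_0\in A\subseteq S$.*

*Proof.* Let $\tau:=q(r_0)$ and $M:=K/\delta$. The components of a subset of $[0,1]$ are its maximal intervals, including single points.

*Step 1: Only finitely many components of $S$ meet $\{q\ge\tau/2\}$.* Let $r<r''$ lie in different components, with $q(r)\ge\tau/2$. There is a point $r'$ between them with $q(r')=0$. Points 1 and 2 of Lemma 6 give
$$r''-r=g(r'')-g(r)\ge g(r')-g(r)\ge\tau/(2M).$$
Only finitely many points of $[0,1]$ can have such mutual distances.

*Step 2: The triples in $S$ have only finitely many large values.* Call a triple *inner* if all its entries lie in $S$. Its slack is zero by point 2 of Lemma 6. By (6), $q$ has the same value at its three entries, and this is called the value of the triple.

Let $(r,s,t)$ and $(r',s',t')$ be inner triples whose corresponding entries lie in the same components of $S$. Two of the three differences of corresponding entries are both non-negative or both non-positive. After permuting the positions and possibly exchanging the triples, one has $r\le r'$ and $s\le s'$. Then $t'\le1-r'-s\le t$, so $(r',s,1-r'-s)$ is inner. It shares an entry with each of the given triples, and hence these have the same value. By Step 1, inner triples have only finitely many values in $[\tau/2,\infty)$.

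*Step 3: The range of $q$ has a gap.* Choose $\tau/2<\alpha<\beta<\tau$ such that $[\alpha,\beta]$ contains neither $q(1/2)$ nor the value of an inner triple. Put
$$\tilde q(r):=\max\big\{0,\ \min\{q(r)-\alpha,\ \beta-q(r)\}\big\},$$
so that $0\le\tilde q\le q$. If a triple has $\tilde q(r)>0$, then $r>\delta$ and hence $s\le\min\{r,s\}/\delta$. In that case (6) gives
$$s\,\big(\tilde q(r)-\tilde q(s)\big)\le s\,|q(r)-q(s)|\le MD .$$
If $\tilde q(r)=0$, the left-hand side is non-positive. Thus $\tilde q$ is a profile with the constants $\delta$ and $M$. Its support $\{\alpha<q<\beta\}$ contains neither $1/2$ nor all entries of a triple. By point 3 of Lemma 6, this support is empty.

*Step 4: The set $A:=\{q\ge\beta\}$ is detached.* Clearly $r_0\in A\subseteq S$, so $g=\mathrm{id}$ on $A$. For $r\in A$ and $s\notin A$, Step 3 gives $q(r)-q(s)\ge\beta-\alpha$. Hence (5) implies (2) with $c=(\beta-\alpha)/K$, and point 1 of Lemma 6 implies
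$$|g(r)-g(s)|\ge\gamma:=(\beta-\alpha)/M .$$
Let $I$ be a component of $A$, let $r\in I$ and let $t\notin I$. The closed interval between $r$ and $t$ contains a point outside $A$. By monotonicity, $|g(r)-g(t)|\ge\gamma$, so $I$ is an island. The same inequality shows that different components of $A$ have distance at least $\gamma$. Therefore their number is finite. □

*Proof of Theorem 2.* Conditions 1 and 2 are necessary by Section 1. Condition 3 is necessary by Lemma 4, since $V\ne\{\mathbf{o}\}$.

Assume conditions 1 and 2, and let $p$ be a perturbation of $f$. By Lemma 3, $t\mapsto p(t\mathbf{w})$ is a perturbation of $g$, so
$$p(t\mathbf{w})=0\quad\text{for all }t\in[0,1].\tag{9}$$
Hence $p$ is constant on $L_t$ exactly when it vanishes there. Lemmas 2, 5 and 7 now give the following statement.

$(\ast)$ *The set $\{r:\ p\not\equiv0\text{ on }L_r\}$ is a union of detached sets.*

Under condition 3 this union is empty, so $p\equiv0$. □

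**Corollary 1.** *If $g\neq\mathrm{id}$ is an extreme MDFF without islands, then $f$ is extreme. In particular, this holds for every continuous extreme $g\ne\mathrm{id}$. Moreover, for a given MDFF $g$, either all choices of $m$ and $\mathbf{u}$ with $k\ge2$ give an extreme $f$, or none does.*

*Proof.* A continuous function has no island, and the conditions of Theorem 2 involve only $g$. □

An island of a staircase function is a single point, and it gives an isolated point of the graph. So Corollary 1 contains the sufficient condition of [Rietz, Alves, de Carvalho, Clautiaux 2013].

**Remark:** For $k=1$, the function $f$ is extreme if and only if $g$ is. In that case $L_t$ contains the componentwise maximum of any two of its points. So every perturbation is constant on $L_t$ by (4), and (9) applies when $g$ is extreme.

**Remark:** If $g$ is piecewise linear with finitely many pieces, possibly with jumps, then condition 3 is a finite check. There are only finitely many islands. Split the triples into cells according to the open piece or the breakpoint which contains each entry. On each cell, $D$ is affine and non-negative. A union $A$ of islands satisfies (2) if and only if, for each cell with $r\in A$ and $s\notin A$, this affine function is positive at all vertices of the closed cell which have $s>0$.

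Theorem 2 is now applied to three standard families of MDFFs, see [Clautiaux, Alves, de Carvalho 2010]. The first comes from [Burdett, Johnson 1977] and the second from [Fekete, Schepers 2001]. Let $C\ge1$ be real, let $n\ge2$ be an integer, and write $\mathsf{frac}(t):=t-\lfloor t\rfloor$:
$$f_{BJ,1}(t;C):=\Big(\lfloor Ct\rfloor+\max\Big\{0,\frac{\mathsf{frac}(Ct)-\mathsf{frac}(C)}{1-\mathsf{frac}(C)}\Big\}\Big)\Big/\lfloor C\rfloor,$$
$$f_{FS,1}(t;n):=\begin{cases}t,&nt\in\mathbb{Z},\\ \lfloor nt\rfloor/(n-1),&nt\notin\mathbb{Z},\end{cases}\qquad
f_{CCM,1}(t;C):=\begin{cases}\lfloor Ct\rfloor/\lfloor C\rfloor,&t<1/2,\\1/2,&t=1/2,\\1-f_{CCM,1}(1-t;C),&t>1/2.\end{cases}$$

**Proposition 2.** *Let $k\ge2$, and let $f$ be the VP-MDFF (1).*

1. *For $g=f_{BJ,1}(\cdot;C)$, the function $f$ is extreme if and only if $C>2$ and $C\notin\mathbb{N}$.*
2. *For $g=f_{FS,1}(\cdot;n)$, the function $f$ is never extreme.*
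3. *For $g=f_{CCM,1}(\cdot;C)$, the function $f$ is extreme if and only if $C>2$ and $\lfloor C\rfloor$ is even.*

*Proof.* 1. The function $g$ is continuous, and it is the identity exactly for $C\in\mathbb{N}$. For $C\notin\mathbb{N}$, it is extreme on $[0,1]$ if and only if $C>2$ [Rietz, Alves, de Carvalho 2012].

2. The points $i/n$ with $1\le i<n$ are islands. Let $A$ be their union. In a triple with $r=i/n$ and $0<s\notin A$, neither $ns$ nor $nt$ is an integer. Hence $\lfloor ns\rfloor+\lfloor nt\rfloor=n-i-1$ and $D=i/(n(n-1))$. So $A$ is detached.

3. Put $N:=\lfloor C\rfloor$, and let $h$ be a perturbation of $g$. By (4), $h$ is constant on each step, and $h(0)=0$. If $C>2$, then $N/C\le1$ and $Ng(1/C)=1$ force $h(1/C)=0$. For integers $1\le j<C/2$, the equation $g(j/C)=j\,g(1/C)$ and the superadditivity of $g\pm h$ then force $h(j/C)=0$. Thus $h$ vanishes on $[0,1/2)$ for every $C$, and by symmetry it vanishes everywhere. So $g$ is extreme.

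Every point other than $1/2$ lies in a step of positive length, so $\{1/2\}$ is the only possible island. If $N$ is odd or $C=2$, it is an island, and $g(s)+g(t)\le(N-1)/(2N)$ for all $s,t>0$ with $s+t=1/2$. Then $\{1/2\}$ is detached. If $N$ is even and $C>2$, the triple $(1/2,\,1/C,\,1/2-1/C)$ has slack zero, so (2) fails. □

For $C=4,6,8,\dots$, the graph of $f_{CCM,1}$ has the isolated point $(1/2,1/2)$, and yet $f$ is extreme. So the earlier sufficient condition is not necessary, even among staircase functions.

The first family behaves differently on the larger domain. On $\mathbb{R}$, the function $f_{BJ,1}$ is extreme for all $C\ge1$, by Proposition 1 of [Rietz, Alves, de Carvalho, Clautiaux 2013]. By Section 2, its composition (1) is therefore extreme on $\mathbb{R}^m$ for every non-integer $C>1$.

## 4. Decompositions of the non-extreme functions

A detached set is *minimal* if no proper subset of it is detached. The next theorem shows that, for extreme $g\neq\mathrm{id}$, all perturbations of $f$ are assembled from the functions of Lemma 4, with one possible exception at the level $1/2$.

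**Theorem 3.** *Let $g\ne\mathrm{id}$ be an extreme MDFF on $[0,1]$, let $k\ge2$, and let $p$ be a perturbation of $f$.*

1. *The minimal detached sets are pairwise disjoint, and $p$ vanishes at all levels outside their union.*
2. *For each minimal detached set $A\ne\{1/2\}$ there is a unique $\mathbf{v}\in V$ such that $p(\mathbf{x})=\mathbf{v}^\top\mathbf{x}$ whenever $\mathbf{u}^\top\mathbf{x}\in A$.*
3. *If the number $\nu$ of minimal detached sets is finite and $\{1/2\}$ is not detached, then the perturbations of $f$ span a space of dimension $\nu(k-1)$. In all other cases, the dimension is infinite.*

*Proof.* 1. Different islands are disjoint. Indeed, if islands $I$ and $J$ meet, then $g=\mathrm{id}$ on the interval $I\cup J$. A non-empty $J\setminus I$ would have positive distance from $I$, which is impossible. So $J\subseteq I$, and likewise $I\subseteq J$. Also, every island has a positive infimum, as one sees by taking $s=0$ in its definition.

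Let $A$ and $B$ be detached, with a common constant $c$. Then each of $A\cap B$ and $A\setminus B$ is empty or detached. The only case of (2) which is not immediate is $r\in A\setminus B$ and $s\in B$. There, (2) for $B$ gives $D\ge cr\ge c(\inf A)\,s$.

Consequently, a minimal detached set is contained in every detached set which it meets. By induction on the number of islands, every detached set is a union of minimal ones. The claim now follows from $(\ast)$.

2. If $r\in A$, then $1-r\in A$, by (2) for the triple $(r,1-r,0)$. So $A\subseteq(\delta,1-\delta)$ for some $\delta>0$, and the indicator function of $A$ is a profile with $K=\max\{1/\delta,1/c\}$. By point 3 of Lemma 6, there is a triple $(r,s,t)$ with all entries in $A$. Its slack is zero.

Let $H:=\{\mathbf{a}:\mathbf{u}^\top\mathbf{a}=0\}$, put $P_r(\mathbf{a}):=p(r\mathbf{w}+\mathbf{a})$, and define $P_s$ and $P_t$ in the same way. For small $\mathbf{a},\mathbf{b}\in H$, inequality (3) gives
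$$P_r(\mathbf{a}+\mathbf{b})+P_s(-\mathbf{a})+P_t(-\mathbf{b})=0 .$$
All three functions vanish at $\mathbf{o}$, by (9). Hence $P_s(-\mathbf{a})=P_t(-\mathbf{a})=-P_r(\mathbf{a})$, and $P_r$ is additive near $\mathbf{o}$. The expression $nP_r(\mathbf{a}/n)$ does not depend on $n$ for large integers $n$, and it extends $P_r$ from a neighbourhood of $\mathbf{o}$ to an additive function on $H$. An additive function which is bounded near $\mathbf{o}$ is linear [Aczél 1966]. So there is a vector $\mathbf{v}$ with
$$P_r(\mathbf{a})=P_s(\mathbf{a})=P_t(\mathbf{a})=\mathbf{v}^\top\mathbf{a}\quad\text{for small }\mathbf{a}\in H .$$
Adding a multiple of $\mathbf{u}$ achieves $\mathbf{v}^\top\mathbf{w}=0$. If $u_j=0$, then the $j$-th unit vector lies in $H$, and (4) gives $v_j=0$. Thus $\mathbf{v}\in V$.

Let $p':=p-p_{A,\mathbf{v}}$. By Lemma 4 and convexity, a positive multiple of $p'$ is a perturbation of $f$. On $L_r$, $L_s$ and $L_t$, the function $p'$ vanishes within some Euclidean distance $\rho>0$ of $r\mathbf{w}$, $s\mathbf{w}$ and $t\mathbf{w}$, respectively. For an arbitrary point $\mathbf{x}=r\mathbf{w}+\mathbf{a}\in L_r$, the points
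$$\mathbf{y}:=\frac{s}{s+t}(\mathbf{w}-\mathbf{x})=s\mathbf{w}-\frac{s}{s+t}\,\mathbf{a},\qquad \mathbf{z}:=\frac{t}{s+t}(\mathbf{w}-\mathbf{x})=t\mathbf{w}-\frac{t}{s+t}\,\mathbf{a}$$
lie in $L_s$ and $L_t$, and $p'(\mathbf{x})=-p'(\mathbf{y})-p'(\mathbf{z})$ by (3). The same holds with $r,s,t$ permuted. Let $\theta<1$ be the largest of the six quotients of the form $s/(s+t)$. Then $\rho$ can be replaced by $\rho/\theta$. Repeating this shows that $p'$ vanishes on all of $L_r$.

If $p'$ did not vanish on $L_{r_0}$ for some $r_0\in A$, then $(\ast)$ would give a detached set which contains $r_0$ but not $r$. This contradicts the minimality of $A$. The uniqueness of $\mathbf{v}$ follows from point 2 of Lemma 4.

3. By Lemma 4, the span contains one copy of $V$ for each minimal detached set, and the sum of these copies is direct. This settles the case $\nu=\infty$. If $\nu$ is finite and $\{1/2\}$ is not detached, then points 1 and 2 show that the span contains nothing more.

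Finally, let $A=\{1/2\}$ be detached, and take $\mathbf{v}\ne\mathbf{o}$ as in point 1 of Lemma 4. Every odd power of $p_{A,\mathbf{v}}$ is bounded in absolute value by $|p_{A,\mathbf{v}}|\le f$. It therefore satisfies (3) when at most one of the three vectors has level $1/2$. If $\mathbf{x}$ and $\mathbf{y}$ both have level $1/2$, then $\mathbf{z}$ has level $0$ and $\mathbf{v}^\top\mathbf{z}=0$. So $\mathbf{v}^\top\mathbf{x}=-\mathbf{v}^\top\mathbf{y}$, and the sum in (3) is zero. Hence all odd powers are perturbations. They are linearly independent, because the values of $\mathbf{v}^\top\mathbf{x}$ on $L_{1/2}$ fill an interval of positive length. □

The following example shows that extremality can be lost although the graph of $g$ has no isolated point. It also shows how Theorem 3 supplies extreme functions to use instead of $f$.

**Example 1.** Let $g(t):=0$ for $t<1/4$, let $g(t):=t$ on $A:=[1/4,3/4]$, and let $g(t):=1$ for $t>3/4$. This is one of the functions of [Fekete, Schepers 2001].

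The function $g$ is extreme. A perturbation $h$ vanishes outside $A$ and at $1/2$, and the triple $(1/4,1/4,1/2)$ gives $h(1/4)=0$. The triples $(1/4+a,\,1/4+b,\,1/2-a-b)$ with $a,b\ge0$ and $a+b\le1/4$ have slack zero. Hence $\varphi(a):=h(1/4+a)$ is additive on $[0,1/4]$, with $\varphi(1/4)=0$. It follows that $\varphi(1/4-a)=-\varphi(a)$, and that $\varphi(a)=\varphi(2a)/2$ for $a\le1/8$. So $\sup|\varphi|\le\frac12\sup|\varphi|$, and $h\equiv0$ by symmetry.

The set $A$ is the only island. In a triple with $r\in A$ and $s\notin A$, one has $s<1/4$ and $D=g(r+s)-r\ge s$. So $A$ is detached, and $f$ is not extreme. Explicitly, $f=\sum_ju_jf_j$, where
$$f_j(\mathbf{x}):=\begin{cases}0,&\text{if }\mathbf{u}^\top\mathbf{x}<1/4,\\x_j,&\text{if }1/4\le\mathbf{u}^\top\mathbf{x}\le3/4,\\1,&\text{if }\mathbf{u}^\top\mathbf{x}>3/4.\end{cases}$$
Each $f_j$ is a DFF. If one item in a bin has level above $3/4$, then all other items have level below $1/4$. Otherwise $f_j(\mathbf{x})\le x_j$ holds for all items. Being symmetric, $f_j$ is maximal.

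For $u_j>0$, the function $f_j$ is extreme. If $p$ is a perturbation of $f_j$, then $u_jp$ is a perturbation of $f$. By Theorem 3, $p=p_{A,\mathbf{v}}$ with $\mathbf{v}\in V$. Inequality (4) for $f_j$ near $\mathbf{w}/2$ gives $v_i=0$ for all $i\ne j$, and then $\mathbf{v}^\top\mathbf{w}=0$ gives $\mathbf{v}=\mathbf{o}$.

## 5. Conclusions

When at least two weights are positive, the extremality of $g(\mathbf{u}^\top\mathbf{x})$ depends on the one-dimensional MDFF $g$ alone. On $\mathbb{R}^m$, the identity is the only extreme function whose composition is not extreme. On $[0,1]^m$, the exceptions are the identity and the extreme functions with a detached set. An isolated point in the graph of an extreme $g$ is neither necessary nor sufficient for the loss of extremality. For extreme $g\ne\mathrm{id}$ on $[0,1]$, the minimal detached sets and the number of positive weights determine the dimension of the space of perturbations.
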